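\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newcommand{\bsi}{\bar\sigma}
\newcommand{\La}{\Lambda}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fS}{\mathfrak S}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\sgn}{sgn}

\title{Analytic free boundaries in Markowitz's mean-variance model under different borrowing and saving rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

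\begin{document}
\maketitle

\begin{abstract}
We consider Markowitz's problem, in its quadratic-target form, in a Black--Scholes market with $n$ stocks, constant coefficients, and a borrowing rate $r_2$ above the saving rate $r_1$. For one stock with return rate above $r_2$, Guan, Shi and Xu obtained a $C^{3,2}$ value function and, under three further parameter restrictions, $C^1$ borrowing and saving boundaries. We assume only that the stocks do not all share one return rate lying in $[r_1,r_2]$. We prove that, before maturity, each boundary that is present is real analytic, and the value function is piecewise analytic with locally Lipschitz third derivatives. This is optimal, because the fourth derivative in wealth jumps at every point of the boundaries. When the minimum-variance stock portfolio earns more than $r_2$, we also find the exact exponential rates of both boundaries for long horizons, and a sharp threshold that decides whether their ratio stays bounded.

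\bigskip
\noindent{\bf Keywords.} Mean-variance portfolio selection; interest rate spread; free boundary; optimal regularity; Crocco transformation; long-horizon asymptotics

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification.} 35R35; 35B65; 35B40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

The mean-variance criterion of Markowitz \cite{Ma52} is the starting point of quantitative portfolio theory. In continuous time, Zhou and Li \cite{ZL00} treated it as a stochastic linear-quadratic control problem, and Li, Zhou and Lim \cite{LZL02} added no-shorting constraints. Ji, Jin and Shi \cite{JJS} handled a class of nonlinear wealth equations with random coefficients. Dai, Xu and Zhou \cite{DXZ10} studied proportional transaction costs, under which the optimal strategy is governed by free boundaries.

Free boundaries also appear when borrowing costs more than saving earns. Fleming and Zariphopoulou \cite{FZ91} identified three trading regions for utility maximization over an infinite horizon, and Guan \cite{G20} studied utility maximization as a free boundary problem. Cvitani\'c and Karatzas \cite{CK92} treated the spread by means of auxiliary markets with one intermediate interest rate. Markowitz's problem with a spread was considered by Fu, Lari-Lavassani and Li \cite{FLL10}, and was solved for one stock by Guan, Shi and Xu \cite{GSX}.

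The paper \cite{GSX} is the closest to ours. For a stock with return rate $\mu>r_2$ and volatility $\sigma$, it constructs a $C^{3,2}$ solution of the Hamilton--Jacobi--Bellman (HJB) equation. It shows that the investor borrows below a boundary $B(t)$, saves above a boundary $L(t)$, and holds only the stock in between. The boundaries are proved to be $C^1$ before maturity provided that
\begin{equation}\label{old}
\mu>0,\qquad \sigma^2a_2^2+r_1-2r_2\ge0,\qquad 1+\frac{2r_1}{\mu-r_1}-2a_1+a_2\ge0,
\end{equation}
where $a_i=(\mu-r_i)/\sigma^2$; see \cite[Proposition 5.11]{GSX}. These conditions are restrictive. The second one fails in the first numerical example of \cite{GSX}, where $r_1=0.02$, $r_2=0.08$, $\mu=0.15$ and $\sigma^2=0.1$. Similarly, in a model with a borrowing constraint, Guan, Li, Zhou and Zhou \cite{GLZZ} obtain a smooth free boundary when risk aversion is small. We know of no later work that removes \eqref{old}.

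This paper removes \eqref{old} and determines the exact regularity. We allow any number of stocks, and exclude only the market in which all of them have the same return rate and that rate lies in $[r_1,r_2]$. Our results are the following.
\begin{itemize}
\item Each boundary that is present is real analytic before maturity and $C^1$ up to maturity. We give its terminal slope and bounds on its growth rate.
\item Before maturity, the value function is analytic on each trading region up to the boundaries, and all its third derivatives in wealth and time are locally Lipschitz. Its fourth derivative in wealth has an explicit nonzero jump across each boundary.
\item Suppose in addition that the minimum-variance stock portfolio earns more than $r_2$. For one stock this is the assumption of \cite{GSX}. Then the optimal proportion in stocks decreases in positive wealth, which was observed numerically in \cite{GSX}. We compute the exponential rates of $B$ and $L$ as the horizon grows. Below an explicit threshold $L/B$ converges, and above it $L/B$ grows exponentially.
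\end{itemize}

Our method differs from the dual transformation of \cite{GSX}, and we do not use the results of that paper. The relative risk aversion of a value function is known to solve a viscous conservation law. This is the Riccati transformation of Abe and Ishimura \cite{AI08}, developed for constrained problems by Ishimura and \v Sev\v covi\v c \cite{IS13} and Kilianov\'a and \v Sev\v covi\v c \cite{KS13}, who also constructed traveling waves. For a single interest rate, the propagation of monotone risk aversion is studied in \cite{Bo07,Xi11,KZ17}. We take relative risk aversion as the \emph{space variable} and the flux as the unknown, as in Crocco's transformation in boundary layer theory \cite{OS99}. The free boundaries become fixed lines. The resulting equation has no lower-order terms, and it is not singular at zero wealth.

Several other classical ideas enter. We use Kruzhkov's doubling of the space variable for gradient bounds, Angenent's parameter trick \cite{An90} for analyticity in time, and an Ovsyannikov-type iteration for analyticity in space. The long-horizon limit is an analog of the wave patterns of Il'in and Oleinik \cite{IO60} and Weinberger \cite{We90}. Our flux is singular and our data are unbounded, so we prove this limit directly.

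Section \ref{sec:model} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:formal} explains the transformation, and Section \ref{sec:pde} analyzes the transformed equation. The main results are proved in Section \ref{sec:proofs}, and Section \ref{sec:end} concludes. An existence proof is given in the appendix.

\section{Model Formulation}\label{sec:model}

Let $W$ be an $n$-dimensional Brownian motion with its augmented filtration. There are $n$ stocks with prices
\[
\mathrm dS^i_t=S^i_t\Big(\mu_i\dd t+\sum_{j=1}^n\sigma_{ij}\dd W^j_t\Big),
\]
where the vector $\mu$ and the invertible matrix $\sigma$ are constant. Put $\Sigma=\sigma\sigma^\top$ and $\one=(1,\dots,1)^\top$. Money is saved at the rate $r_1$ and borrowed at the rate $r_2>r_1$; these constants may have any sign. Our standing assumption is
\begin{equation}\label{ass}
\mu\ne r\one\quad\text{for every }r\in[r_1,r_2].
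\end{equation}

Let $\Pi_t$ be the set of progressively measurable $\R^n$-valued processes $\pi$ with $\E\int_t^T|\pi_u|^2\dd u<\infty$. If $\pi$ lists the amounts held in the stocks, then wealth evolves by
\begin{equation}\label{wealth}
\mathrm dX_u=f(X_u,\pi_u)\dd u+\pi_u^\top\sigma\dd W_u,\qquad X_t=x,
\end{equation}
where
\[
f(x,\pi)=r_1(x-\one^\top\pi)^+-r_2(x-\one^\top\pi)^-+\mu^\top\pi .
\]
Fix a target $d>0$, and write
\[
D(t)=e^{-r_1(T-t)}d,\qquad Q^T=\{(x,t)\mid x<D(t),\ 0\le t<T\}.
\]
As in \cite{GSX}, we study the problem
\begin{equation}\label{value}
\inf_{\pi\in\Pi_t}\E\big[(X_T-d)^2\mid X_t=x\big],\qquad (x,t)\in Q^T .
\end{equation}
Its connection with the efficient frontier is explained in \cite[Remark 2.1]{GSX}.

The variance and the return rate of the minimum-variance stock portfolio are
\[
\bsi^2=(\one^\top\Sigma^{-1}\one)^{-1},\qquad \bmu=\bsi^2\,\one^\top\Sigma^{-1}\mu .
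\]
For $n=1$ they equal $\sigma^2$ and $\mu$. Set
\[
M=\bmu+\bsi^2,\qquad a_i=\frac{\bmu-r_i}{\bsi^2},\quad i=1,2,
\]
so that $a_2<a_1$ and $M-r_i=\bsi^2(1+a_i)$. For $p\in\R$ define
\begin{gather*}
A(p)=\min\{\max\{p,a_2\},a_1\},\qquad r(p)=\bmu-\bsi^2A(p)\in[r_1,r_2],\\
\La(p)=|\sigma^{-1}(\mu-r(p)\one)|^2=\bsi^2A(p)^2+|\sigma^{-1}(\mu-\bmu\one)|^2 .
\end{gather*}
The last equality holds because $\one^\top\Sigma^{-1}(\mu-\bmu\one)=0$. Here $r(p)$ is a shadow interest rate in the sense of \cite{CK92}, and $\La(p)$ is the corresponding squared Sharpe ratio. By \eqref{ass}, $\La$ lies between two positive constants. Finally, let
\[
\gamma(p)=p\,r(p)+\tfrac12\La(p),\qquad F(p)=\Big(1-\frac1p\Big)\gamma(p)\quad(p\neq0).
\]
Both functions are $C^1$, with
\begin{equation}\label{Fprime}
\gamma'(p)=r(p),\qquad F'(p)=r(p)+\frac{\La(p)}{2p^2}.
\end{equation}

\section{Main Results}\label{sec:main}

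The HJB equation of \eqref{value} is
\begin{equation}\label{HJB}
\begin{cases}
V_t+\inf\limits_{\pi\in\R^n}\big\{\frac12\pi^\top\Sigma\pi\,V_{xx}+f(x,\pi)V_x\big\}=0&\text{in }Q^T,\\
V(D(t),t)=0,&0\le t<T,\\
V(x,T)=(x-d)^2,&x<d.
\end{cases}
\end{equation}
We write
\[
P(x,t)=-\frac{xV_{xx}(x,t)}{V_x(x,t)}
\]
for the relative risk aversion. We call a function \emph{analytic on a set} $G$ if, near each point of $G$, it agrees on $G$ with a real analytic function defined in a full neighborhood of that point.

\begin{theorem}[Optimal Regularity for the HJB Equation]\label{thm:V}
Assume \eqref{ass}. Then \eqref{HJB} has a solution $V\in C(\overline{Q^T})$ with the following properties.
\begin{enumerate}
\item[(i)] There is a constant $C>0$ such that, in $Q^T$,
\[
C^{-1}\le V_{xx}\le C,\qquad C^{-1}(D(t)-x)\le -V_x\le C(D(t)-x).
\]
\item[(ii)] $P_x>0$, and $P(\cdot,t)$ maps $(-\infty,D(t))$ onto $(-1,\infty)$ for each $t\in[0,T]$.
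\item[(iii)] All derivatives of $V$ in $(x,t)$ of order at most three are locally Lipschitz in $Q^T$. The functions $V_x,V_{xx},V_{xxx},V_t$ extend continuously to $\{x<d,\ t=T\}$. The function $V_{tt}$ extends continuously to a point of this set if and only if $x/(d-x)\notin\{a_1,a_2\}$.
\item[(iv)] $V$ is analytic on each of the subsets $\{P\le a_2\}$, $\{a_2\le P\le a_1\}$ and $\{P\ge a_1\}$ of $Q^T$. At every point of $Q^T$ where $P=a_i$,
\begin{equation}\label{jump}
V_{xxxx}(x+,t)-V_{xxxx}(x-,t)=(-1)^{i+1}\,\frac{2\bsi^2}{\La(a_i)}\,V_{xx}P_x^2\ne0 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pfV}.
\end{proof}

\begin{remark}
In \cite[Theorem 3.1]{GSX}, $C^{3,2}$ regularity is stated on a set that includes $\{x<d,\ t=T\}$. Part (iii) shows that, as far as $V_{tt}$ is concerned, the two endpoints of the free boundaries must be removed from that set.
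\end{remark}

\subsection{Optimal Portfolio}

The borrowing, all-in-stock and saving regions are the following subsets of $Q^T$:
\[
\fB=\{P<a_2\},\qquad \fN=\{a_2\le P\le a_1\},\qquad \fS=\{P>a_1\}.
\]
For one stock they are the regions of \cite{GSX}. Define $B(t)$ and $L(t)$ by $P(B(t),t)=a_2$ and $P(L(t),t)=a_1$. If $a_i\le-1$, the corresponding boundary is absent and we set it equal to $-\infty$. By Theorem \ref{thm:V}(ii),
\[
\fB=\{x<B(t)\},\qquad \fN=\{B(t)\le x\le L(t)\},\qquad \fS=\{L(t)<x<D(t)\}.
\]

\begin{theorem}[Analyticity of the Free Boundaries]\label{thm:fb}
Assume \eqref{ass}. If $a_2>-1$, respectively $a_1>-1$, then
\[
B(t)=\frac{a_2d}{1+a_2}\exp\Big(-\int_t^T\beta_2(u)\dd u\Big),\quad\text{respectively}\quad
L(t)=\frac{a_1d}{1+a_1}\exp\Big(-\int_t^T\beta_1(u)\dd u\Big),
\]
where $\beta_i$ is analytic on $[0,T)$, continuous on $[0,T]$, and satisfies
\[
r_1<\beta_i(t)<\bmu+\bsi^2,\qquad \beta_i(T)=\tfrac12\big(r_i+\bmu+\bsi^2\big).
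\]
In particular, each finite boundary is analytic on $[0,T)$ and belongs to $C^1([0,T])$. If $\bmu>r_2$ and $r_1\ge0$, both boundaries are strictly increasing.
\end{theorem}
\begin{proof}
See Section \ref{sec:pffb}.
\end{proof}

\begin{theorem}[Verification Theorem]\label{thm:ver}
Assume \eqref{ass}. The function $V$ of Theorem \ref{thm:V} is the value of \eqref{value}, and the feedback
\begin{equation}\label{feedback}
\pi^*(x,t)=-\frac{V_x}{V_{xx}}\,\Sigma^{-1}\big(\mu-r(P)\one\big)
\end{equation}
is optimal. The cash position $x-\one^\top\pi^*$ is negative in $\fB$, zero in $\fN$ and positive in $\fS$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pfver}.
\end{proof}

\begin{proposition}[Monotonicity]\label{prop:mono}
Assume $\bmu>r_2$. As $x$ runs through $(0,D(t))$, the proportion $\one^\top\pi^*/x$ decreases from $+\infty$ to $0$, strictly in $\fB$ and in $\fS$. If also $r_1\ge0$, then $\partial_t(\one^\top\pi^*)>0$ in $\fB\cup\fS$.
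\end{proposition}
\begin{proof}
See Section \ref{sec:pffb}.
\end{proof}

The monotonicity in wealth, and the monotonicity in time in $\fS$, were seen numerically in \cite[Section 3.2]{GSX}. The dependence on time in $\fB$ was left undecided there.

\subsection{Long Horizons}

Now assume $\bmu>r_2$. This implies \eqref{ass} and $0<B<L$. Define
\begin{equation}\label{c}
c=\sup_{-1\le q<0<p}\frac{F(p)-F(q)}{p-q},\qquad c_1=r_1+\frac{\La(a_1)}{2a_1^2},
\end{equation}
and
\[
\ell_*(p)=cp+\min_{-1\le q<0}\big(F(q)-cq\big).
\]

\begin{theorem}[Long-horizon Behavior]\label{thm:long}
Assume $\bmu>r_2$, and let $T\to\infty$ with all other data fixed.
\begin{enumerate}
\item[(i)] We have
\[
-\frac1T\ln B(0)\to c,\qquad -\frac1T\ln L(0)\to\min\{c,c_1\}.
\]
If $c\ge c_1$, then $L(0)/B(0)\to\infty$. If $c<c_1$, then
\[
\ln\frac{L(0)}{B(0)}\to\int_{a_2}^{a_1}\frac{\La(p)\dd p}{2p^2(\ell_*(p)-F(p))}<\infty .
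\]
\item[(ii)] Let $n=1$ and put
\[
a^*=\begin{cases}2\sqrt{a_2}-a_2,&0<a_2\le3-2\sqrt2,\\ \sqrt2\,(1+a_2)-1,&a_2\ge3-2\sqrt2.\end{cases}
\]
Then $L(0)/B(0)$ stays bounded if and only if $a_1<a^*$, and
\[
\frac1T\ln\frac{L(0)}{B(0)}\to\sigma^2(a_1-a^*)^+ .
\]
\item[(iii)] If $\frac12\La(a_1)+2(r_2-r_1)>\La(a_2)$, then for all large $T$ the amount $\one^\top\pi^*(\cdot,0)$ is strictly increasing on some subinterval of $(L(0),D(0))$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pflong}.
\end{proof}

Both cases in (ii) occur for ordinary parameters. Take $\mu=0.1$, $\sigma=0.2$ and $r_1=0.02$. The ratio converges for $r_2=0.05$ and grows exponentially for $r_2=0.06$.

In \cite[Figure 7]{GSX}, computed for $T=3$, the amount in the stock decreases throughout the saving region. The market parameters used there satisfy the condition in (iii), so this pattern does not persist for long horizons.

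\section{Related Quasi-linear PDE}\label{sec:formal}

We first evaluate the Hamiltonian.

\begin{lemma}\label{lem:ham}
Let $R>0$ and $x=pR$. Then
\[
\max_{\pi\in\R^n}\Big\{f(x,\pi)-\frac{\pi^\top\Sigma\pi}{2R}\Big\}=R\gamma(p).
\]
The maximum is attained at $\pi=R\Sigma^{-1}(\mu-r(p)\one)$, for which $\one^\top\pi=RA(p)$.
\end{lemma}
\begin{proof}
Since $r(p)\in[r_1,r_2]$, we have $f(x,\pi)\le r(p)x+(\mu-r(p)\one)^\top\pi$. Completing the square bounds the maximum by $r(p)x+\frac12R\La(p)=R\gamma(p)$. For the stated $\pi$ the square vanishes, and $x-\one^\top\pi=R(p-A(p))$. This quantity is positive only if $r(p)=r_1$, and negative only if $r(p)=r_2$. So the first inequality is an equality as well.
\end{proof}

The next paragraph is only motivation, and no proof depends on it.

Put $s=T-t$, $y=-V_x$ and $R=y/V_{xx}$. By Lemma \ref{lem:ham}, the HJB equation reads $V_s=-yR\gamma(P)$. Let $h=-y_s/y$ and $k=RP_x$. Differentiating in $x$ gives $h=F(P)+\La(P)k/(2P)$. Since $P=-x(\ln y)_x$, in the variable $\xi=\ln|x|$ we obtain
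\[
P_s=\partial_\xi h,\qquad P_\xi=Pk ,
\]
which is a conservation law of the type studied in \cite{KS13}. If $P_x>0$, we may regard $h$ and $k$ as functions of $p=P$ and $s$. The chain rule then gives $(pk)_s=(pk)^2h_{pp}$, that is, $h_s=\frac12\La k^2h_{pp}$. At maturity $R=d-x$, so $k=1+p$.

We are thus led to the problem
\begin{equation}\label{h}
\begin{cases}
h_s=\frac12\La(p)\,k(p,h)^2\,h_{pp},&p>-1,\ s>0,\\
h(p,0)=h_0(p),&p>-1,
\end{cases}
\end{equation}
where
\[
h_0(p)=\La(p)-(1-p)r(p),\qquad k(p,h)=1+p+\frac{2p\,(h-h_0(p))}{\La(p)} .
\]
Two facts follow by substitution. First,
\begin{equation}\label{kF}
\tfrac12\La(p)\,k(p,h)=ph+(1-p)\gamma(p)=p\,(h-F(p)),
\end{equation}
where the last expression is used for $p\ne0$. Second, $h_0$ is continuous and piecewise linear, with
\begin{equation}\label{slopes}
h_0'=r_2\ \text{ for }p<a_2,\qquad h_0'=M\ \text{ for }a_2<p<a_1,\qquad h_0'=r_1\ \text{ for }p>a_1 .
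\end{equation}
Because $M>r_i$ exactly when $a_i>-1$, we have $r_1\le h_0'\le\max\{M,r_1\}$ on $(-1,\infty)$.

\section{Solvability of the PDE \texorpdfstring{\eqref{h}}{}}\label{sec:pde}

We rewrite \eqref{h} as an equation with bounded coefficients. Let
\[
\eta=\ln(1+p),\qquad \omega=\frac{1+p}{2+p},\qquad \ell_0(p)=h_0(-1)+r_1(1+p),
\]
and substitute $h=\ell_0+\omega u$. We have $(1+p)^2\partial_{pp}=\partial_{\eta\eta}-\partial_\eta$ and $\omega_\eta=\omega(1-\omega)$. Hence \eqref{h} is equivalent to
\begin{equation}\label{u}
u_s=\frac2\La\,z(\eta,u)^2\,\cL u\quad\text{in }\R\times(0,\infty),\qquad u(\cdot,0)=u_0:=\frac{h_0-\ell_0}{\omega},
\end{equation}
where
\[
\cL u=u_{\eta\eta}+(1-2\omega)u_\eta-2\omega(1-\omega)u,\qquad
z(\eta,u)=\frac\La2+(2\omega-1)(u-u_0)=\frac{\La k}{2(1+p)} .
\]
The function $h_0-\ell_0$ is nonnegative, proportional to $1+p$ near $p=-1$, and constant for large $p$. So $u_0\ge0$, and $u_0$, $\La$, $\omega$ are bounded Lipschitz functions of $\eta\in\R$. Put $N=\sup u_0$. Below, membership in a H\"older space means that the global norm is finite.

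\begin{theorem}\label{thm:h}
Problem \eqref{u} has a solution with $0\le u\le N$ and the following properties. For each $S>0$ there is $\alpha\in(0,1)$ such that
\[
u\in C^{\alpha,\alpha/2}(\R\times[0,S])\cap C^{2+\alpha,1+\alpha/2}(\R\times[\ep,S])\quad\text{for all }\ep\in(0,S).
\]
Moreover, there are constants $C_0,C_1$ such that $h=\ell_0+\omega u$ satisfies
\begin{equation}\label{kb}
C_1^{-1}e^{-C_0s}(1+p)\le k(p,h(p,s))\le C_1(1+p),\qquad p>-1,\ s\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Fix this solution, and abbreviate $k=k(p,h(p,s))$ and $b=\frac12\La k^2$. Note that $h-r_1p$ is bounded and that $0<b\le C(1+p)^2$.

We use the maximum principle in the following standard form. On a possibly unbounded cylinder of finite height, let a continuous function be bounded below and nonnegative on the parabolic boundary. Suppose that, wherever it is negative, it is a supersolution of a linear parabolic equation whose coefficients are bounded in the variable $\eta$. Then it is nonnegative. To see this, add $\ep e^{Cs}\cosh\eta$ for each space variable, with $C$ large, and consider a first zero. In one space variable it is enough that the function be $C^1$ and piecewise $C^2$ in space, since one-sided second derivatives are nonnegative at a minimum.

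\subsection{Slope Estimates}

\begin{lemma}\label{lem:slope}
For $s>0$ we have $r_1\le h_p\le\max\{M,r_1\}$, and both inequalities are strict if $a_1>-1$. For each compact $I\subset(-1,\infty)$ there is $C_I$ such that
\begin{equation}\label{time}
|h(p,s')-h(p,s)|\le C_I\sqrt{s'-s},\qquad p\in I,\quad 0\le s\le s'\le s+1 .
\end{equation}
\end{lemma}
\begin{proof}
On $\{p>q>-1\}$ let $Z$ be either of the functions
\[
h(p,s)-h(q,s)-r_1(p-q),\qquad \max\{M,r_1\}(p-q)-h(p,s)+h(q,s).
\]
Then $Z_s=b(p,s)Z_{pp}+b(q,s)Z_{qq}$. Also $Z$ is bounded below, vanishes on $p=q$, and is nonnegative at $s=0$. Hence $Z\ge0$, which gives the bounds on $h_p$. If $a_1>-1$, then $Z(\cdot,\cdot,0)\not\equiv0$ by \eqref{slopes}. The strong maximum principle gives $Z>0$ for $p>q$ and $s>0$, and Hopf's lemma on $p=q$ gives the strict bounds.

For \eqref{time}, fix $p_0\in I$, $s_0\ge0$ and $\rho\in(0,1]$. Let $K=\max\{|r_1|,|M|\}$ and $\psi(p)=((p-p_0)^2+\rho^2)^{1/2}$. Then
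\[
b\psi''\le C(1+\psi^2)\rho^2\psi^{-3}\le 2C/\rho,
\]
with $C$ independent of $p_0,s_0,\rho$. The two functions
\[
K\big(\psi(p)+2C(s-s_0)/\rho\big)\pm\big(h(p,s)-h(p_0,s_0)\big)
\]
are therefore supersolutions of $\partial_s-b\,\partial_{pp}$ for $s\ge s_0$. They are bounded below and are nonnegative at $s=s_0$, so they stay nonnegative. Evaluating them at $(p_0,s_0+\rho^2)$ proves \eqref{time}.
\end{proof}

\begin{lemma}\label{lem:corner}
Let $p_0>-1$ and $s_j\downarrow0$. Suppose that either $p_j\equiv p_0$, or $p_j\to p_0\notin\{a_1,a_2\}$. Then
\[
h_p(p_j,s_j)\to\tfrac12\big(h_0'(p_0-)+h_0'(p_0+)\big).
\]
\end{lemma}
\begin{proof}
For $0\le\tau\le1$ put
\[
h^j(\xi,\tau)=s_j^{-1/2}\big(h(p_j+s_j^{1/2}\xi,\,s_j\tau)-h_0(p_j)\big).
\]
By Lemma \ref{lem:slope}, these functions are equicontinuous on compact sets and satisfy $|h^j|\le C(1+|\xi|)$. They solve $h^j_\tau=b^jh^j_{\xi\xi}$, where $b^j$ is the rescaled coefficient. Since $b$ is locally H\"older continuous up to $s=0$, the $b^j$ have locally bounded H\"older norms and tend to the constant $b(p_0,0)>0$.

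By the interior Schauder estimates, every subsequence has a further subsequence that converges locally uniformly, and locally in $C^{2,1}$ for $\tau>0$. The limit solves a heat equation and grows at most linearly. Its initial value is $h_0'(p_0+)\xi^+-h_0'(p_0-)\xi^-$. It is therefore the Gaussian convolution of this function, whose derivative at $\xi=0$ is the mean of the two slopes. It remains to note that $h^j_\xi(0,1)=h_p(p_j,s_j)$.
\end{proof}

\subsection{Analyticity}

The coefficients of \eqref{u} are only Lipschitz in space, but they do not depend explicitly on time. This allows us to use the scaling argument of \cite{An90}.

\begin{lemma}\label{lem:time}
For each compact interval $I\subset(-1,\infty)$, the map $s\mapsto h(\cdot,s)$ is real analytic from $(0,\infty)$ into $C^2(I)$.
\end{lemma}
\begin{proof}
Fix $s_0>0$, and take $\alpha$ from Theorem \ref{thm:h} with $S=3s_0$. Let
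\[
\mathcal X=C^{2+\alpha,1+\alpha/2}(\R\times[0,s_0]),\qquad \mathcal Y=C^{\alpha,\alpha/2}(\R\times[0,s_0])\times C^{2+\alpha}(\R).
\]
Define $\Phi:\R\times\mathcal X\to\mathcal Y$ by
\[
\Phi(\nu,U)=\Big(U_s-\frac{2\nu}\La z(\eta,U)^2\cL U,\ \ U(\cdot,0)-u(\cdot,s_0)\Big).
\]
This is a continuous polynomial map, so it is analytic. For $|\nu-1|<1/2$, the function $u^\nu(\eta,s)=u(\eta,s_0+\nu s)$ lies in $\mathcal X$ and satisfies $\Phi(\nu,u^\nu)=0$.

By \eqref{kb}, the derivative $\partial_U\Phi(1,u^1)$ consists of a uniformly parabolic linear operator with $C^{\alpha,\alpha/2}$ coefficients, together with the initial trace. Such a pair is an isomorphism from $\mathcal X$ onto $\mathcal Y$ \cite[Chapter IV, Theorem 5.1]{LSU}. The analytic implicit function theorem \cite[\S15]{De85} therefore gives an analytic curve $\nu\mapsto U^\nu\in\mathcal X$ near $\nu=1$ with $\Phi(\nu,U^\nu)=0$.

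The difference $U^\nu-u^\nu$ is bounded, vanishes initially, and solves a linear parabolic equation with bounded coefficients. Hence it is zero. Evaluating at $s=s_0$, we see that $\nu\mapsto u(\cdot,(1+\nu)s_0)\in C^{2+\alpha}(\R)$ is analytic near $\nu=1$. Since $s_0$ is arbitrary, the lemma follows.
\end{proof}

In particular, $\partial_s^j\partial_p^ih$ is continuous on $\{s>0\}$ for all $j\ge0$ and $i\le2$. Since $h_{pp}=h_s/b$, it follows that
\begin{equation}\label{C11}
h\text{ and }h_p\text{ have locally Lipschitz first derivatives in }(p,s)\text{ for }s>0 .
\end{equation}

\begin{lemma}\label{lem:space}
Let $J$ be the intersection of $(-1,\infty)$ with one of $(-\infty,a_2]$, $[a_2,a_1]$, $[a_1,\infty)$. Then $h$ is analytic on $J\times(0,\infty)$.
\end{lemma}
\begin{proof}
On $J$ the functions $\La$ and $h_0$ are polynomials. In this proof we extend them as polynomials. Fix $(p_0,s_0)\in J\times(0,\infty)$. By Lemma \ref{lem:time} and the Cauchy--Kovalevskaya theorem, the problem
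\[
\tilde h_{pp}=\frac{2\tilde h_s}{\La(p)k(p,\tilde h)^2},\qquad \tilde h(p_0,\cdot)=h(p_0,\cdot),\qquad \tilde h_p(p_0,\cdot)=h_p(p_0,\cdot)
\]
has an analytic solution near $(p_0,s_0)$. We show that $w=h-\tilde h$ vanishes for $p\in J$ near $p_0$ and $s$ near $s_0$. We treat $[p_0,p_0+\delta]\subset J$; the other side is symmetric.

By Lemma \ref{lem:time}, for small $\delta,\rho>0$ both functions extend holomorphically in $s$ to a neighborhood of the complex disc $|s-s_0|\le2\rho$, with values in $C^2([p_0,p_0+\delta])$. We may assume that $k$ stays away from zero for both extensions. By the identity theorem both extensions solve the equation, so $|w_{pp}|\le C(|w_s|+|w|)$ on this set.

For integers $m\ge1$ and $0\le j\le m$, let $E_j(p)$ be the maximum of $|w(p,s)|$ over $|s-s_0|\le(1+j/m)\rho$. Cauchy's inequality and the zero data at $p_0$ give
\[
E_j(p)\le C'm\int_{p_0}^p(p-q)E_{j+1}(q)\dd q,\qquad j<m,
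\]
with $C'$ independent of $j$ and $m$. Iterating, we get $E_0\le (C'm\delta^2)^m\sup|w|/(2m)!$. The right side tends to $0$ as $m\to\infty$.
\end{proof}

\subsection{Large-time Limit}\label{sec:limit}

In this subsection $\bmu>r_2$, that is, $a_2>0$. By \eqref{kF} and \eqref{kb}, the two branches of $F$ act as obstacles:
\begin{equation}\label{obst}
h(p,s)<F(p)\ \text{ for }-1<p<0,\qquad h(p,s)>F(p)\ \text{ for }p>0 .
\end{equation}
By \eqref{Fprime}, $F$ is strictly convex on $[-1,0)$, and on $(0,\infty)$ its derivative decreases strictly from $+\infty$ to $r_1$. Moreover $F(-1)=h_0(-1)$, $F(0\pm)=\mp\infty$, and $F-r_1p$ is bounded for large $p$.

Letting $p\to\infty$ in \eqref{c} gives $c\ge r_1$, and \eqref{obst} at $s=0$ gives $c\le M$. By the definitions of $c$ and $\ell_*$,
\[
\ell_*\le F\ \text{ on }[-1,0),\qquad \ell_*\ge F\ \text{ on }(0,\infty).
\]
If $c>r_1$, the behavior of $F$ at $0$ and $\infty$ shows that the supremum in \eqref{c} is attained at some $(q,p)=(p_-,p_+)$. The line $\ell_*$ meets $F$ at both points. It is tangent to $F$ at $p_+$, and also at $p_-$ unless $p_-=-1$. If $c=r_1$, then $\ell_*=\ell_0$, because $\ell_0\le h_0\le F$ on $[-1,0)$ with equality at $-1$. In that case we put $p_-=-1$ and $p_+=\infty$. Define
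\[
h_\infty(p)=\begin{cases}\ell_*(p),&p_-\le p\le p_+,\\ F(p),&\text{otherwise.}\end{cases}
\]
This function is $C^1$, convex on $[-1,p_+)$ and concave on $[p_-,\infty)$. For $p>0$ we have $h_\infty'(p)=\min\{c,F'(p)\}$.

Equation \eqref{h} may degenerate as $s\to\infty$. The following comparison with straight lines needs no uniform parabolicity.

\begin{lemma}\label{lem:chord}
Let $I\subset(-1,\infty)$ be a compact interval, $\ell$ an affine function, and $\iota\in\{1,-1\}$. Put $\varphi=(\iota(h-\ell))^+$. Suppose that $\varphi$ vanishes at both ends of $I$ for all $s$, and that $\iota(\ell-F)>0$ on $\{p\in I\mid\iota p>0\}$. Then $\max_I\varphi(\cdot,s)\to0$ as $s\to\infty$.
\end{lemma}
\begin{proof}
We first claim that $k(p,\ell(p)+\iota v)$ has a positive lower bound for $p\in I$, $0<v\le\varphi(p,s)$ and $s$ bounded. If $\iota p\ge0$, this quantity is at least $k(p,\ell(p))$. The latter is continuous in $p$, and it is positive by \eqref{kF} and $k(0,\cdot)=1$. If $\iota p<0$, the quantity is at least $k(p,h(p,s))$, and \eqref{kb} applies. This proves the claim.

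Consequently,
\[
\mathcal E(s)=\int_I\int_0^{\varphi(p,s)}\frac{2v}{\La(p)\,k(p,\ell(p)+\iota v)^2}\dd v\dd p
\]
is finite, nonnegative, and $C^1$ for $s>0$. By \eqref{h} and an integration by parts,
\[
\mathcal E'(s)=\int_I\varphi\,\iota(h-\ell)_{pp}\dd p=-\int_I\varphi_p^2\dd p\le-\frac1{|I|}\max_I\varphi^2 .
\]
Thus $\max_I\varphi^2$ is integrable over $s\in(1,\infty)$. By \eqref{time}, $\max_I\varphi$ is uniformly continuous in $s$. It therefore tends to zero.
\end{proof}

\begin{proposition}\label{prop:limit}
If $\bmu>r_2$, then $h(\cdot,s)\to h_\infty$ locally uniformly on $(-1,\infty)$ as $s\to\infty$. Moreover, $p_+>a_2$.
\end{proposition}
\begin{proof}
Since $h_p$ is bounded, pointwise convergence suffices. Fix $p_0>-1$ and $\ep>0$, and recall that $\ell_0\le h\le\ell_0+N\omega$.

\emph{Lower bound.} If $p_+=\infty$, then $h\ge\ell_0=h_\infty$. If $p_0\ge p_+$, then $h(p_0,s)>h_\infty(p_0)$ by \eqref{obst}. Suppose now that $p_0<p_+<\infty$, and let $\ell$ be the tangent to $h_\infty$ at $p_0$, lowered by $\ep$. By convexity, $\ell\le h_\infty-\ep$ on $[-1,p_+]$. Hence $\ell<F$ on $[-1,0)$, and $\ell(p_+)<F(p_+)<h(p_+,s)$. Also $\ell(p_1)<\ell_0(p_1)\le h(p_1,s)$ for $p_1<p_0$ close to $-1$. Lemma \ref{lem:chord}, with $\iota=-1$ and $I=[p_1,p_+]$, gives
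\[
\liminf_{s\to\infty}h(p_0,s)\ge h_\infty(p_0)-\ep .
\]

\emph{Upper bound.} If $p_0\le p_-$, then $h(p_0,s)<h_\infty(p_0)$ by \eqref{obst}. Otherwise let $\ell$ be the tangent to $h_\infty$ at $p_0$, plus $\ep(2+p)$. By concavity, $\ell\ge h_\infty+\ep$ on $[p_-,\infty)$, so $\ell>F$ on $(0,\infty)$. The slope of $\ell$ exceeds $r_1$, so $\ell(p_2)>\ell_0(p_2)+N\ge h(p_2,s)$ for large $p_2$. If $p_->-1$, take $p_1=p_-$; then $\ell(p_1)>F(p_1)>h(p_1,s)$. If $p_-=-1$, take $p_1<p_0$ so close to $-1$ that $\ell>\ell_0+N\omega$ at $p_1$. Lemma \ref{lem:chord}, with $\iota=1$ and $I=[p_1,p_2]$, gives
\[
\limsup_{s\to\infty}h(p_0,s)\le h_\infty(p_0)+\ep(2+p_0).
\]
Letting $\ep\to0$ proves the convergence.

Finally, $F(p)+\La(a_2)/(2p)$ is given by a single affine function on $[-1,a_2]\setminus\{0\}$. If $p_+\le a_2$, tangency at $p_+$ would give
\[
F(p)-\ell_*(p)=-\frac{\La(a_2)(p-p_+)^2}{2p\,p_+^2}
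\]
on this set. This contradicts $F(p_-)=\ell_*(p_-)$.
\end{proof}

\section{Solutions to the HJB Equation \texorpdfstring{\eqref{HJB}}{} and Problem \texorpdfstring{\eqref{value}}{}}\label{sec:proofs}

We return to the general assumption \eqref{ass} and invert the transformation. Set
\[
H(p,s)=\int_0^sh(p,\tau)\dd\tau,\qquad g=\frac{2(h-h_0)}{\La}.
\]
Then $g$ is bounded and $k=1+p+pg$. Define
\begin{equation}\label{hat}
\hat R=\frac{d}{1+p}\,e^{-H_p},\qquad \hat x=p\hat R,\qquad \hat y=\frac{2d}{1+p}\,e^{pH_p-H}.
\end{equation}
These will be the risk tolerance, the wealth and $-V_x$ at the point where $P=p$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants for $0\le s\le T$.

\begin{lemma}\label{lem:hat}
The functions $H$, $H_p$, $H_{pp}$ are continuous for $s\ge0$, and
\begin{equation}\label{Hpp}
H_{pp}=\frac{g}{(1+p)k}.
\end{equation}
Furthermore,
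\begin{align}
\hat R_p&=-(1+g)\hat R/k,& \hat x_p&=\hat R/k,& \hat y_p&=-\hat y/k&&(s\ge0),\label{dp}\\
\hat R_s&=-h_p\hat R,& \hat x_s&=-h_p\hat x,& \hat y_s&=(ph_p-h)\hat y&&(s>0).\label{ds}
\end{align}
The map $\hat x(\cdot,s)$ is an increasing bijection from $(-1,\infty)$ onto $(-\infty,e^{-r_1s}d)$, and
\begin{equation}\label{asymp}
\hat R\asymp\hat y\asymp e^{-r_1s}d-\hat x\asymp\frac1{1+p}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{h} and $k=1+p+pg$,
\[
h_{pp}=\frac{g_s}{k^2}=\partial_s\Big(\frac{g}{(1+p)k}\Big).
\]
Integrate over $[\ep,s]$ and let $\ep\to0$. Since $h_p$ is bounded and $g(\cdot,\ep)\to0$ uniformly, we obtain \eqref{Hpp} and the asserted continuity. Differentiating \eqref{hat} and using \eqref{Hpp} gives \eqref{dp} and \eqref{ds}.

Let $G=H-s\ell_0$. For $s\le T$, both $G$ and $G_p$ are bounded, and $|G_{pp}|\le C(1+p)^{-2}$ by \eqref{Hpp} and \eqref{kb}. Taylor's formula on $[p,2p]$ then gives $|G_p|\le C/p$ for $p\ge1$. Hence $H_p$ and $pH_p-H$ are bounded, and $H_p\to r_1s$ as $p\to\infty$. It follows that $\hat R\asymp\hat y\asymp(1+p)^{-1}$, that $\hat x\to-\infty$ as $p\to-1$, and that $\hat x\to e^{-r_1s}d$ as $p\to\infty$. Finally, $\hat x_p\asymp(1+p)^{-2}$, and integration over $(p,\infty)$ completes \eqref{asymp}.
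\end{proof}

\subsection{Proof of Theorem \ref{thm:V}}\label{sec:pfV}

We use $s=T-t$ as the time variable. Let $P(\cdot,s)$ be the inverse of $\hat x(\cdot,s)$, and put $R=\hat R(P,s)$ and $y=\hat y(P,s)$. Below, $h,h_p,g,k,\La,r,\gamma$ are evaluated at $p=P$. From \eqref{dp} and \eqref{ds},
\begin{equation}\label{chain}
\begin{aligned}
P_x&=k/R,& R_x&=-1-g,& y_x&=-y/R,\\
P_s&=Pk\,h_p,& R_s&=-Rk\,h_p,& y_s&=-hy .
\end{aligned}
\end{equation}
Define
\[
V=\int_x^{e^{-r_1s}d}y(\xi,s)\dd\xi .
\]
Then $V_x=-y$ and $V_{xx}=y/R$. Hence $-xV_{xx}/V_x=x/R=P$, in agreement with Section \ref{sec:main}. Parts (i) and (ii), the continuity of $V$ on $\overline{Q^T}$ and the boundary condition now follow from Lemma \ref{lem:hat}. At $s=0$ we have $P=x/(d-x)$ and $y=2(d-x)$, which gives the terminal condition.

\emph{The equation.} Using \eqref{chain}, $\gamma'=r$ and $\gamma=Pr+\frac12\La$, we compute
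\[
(yR\gamma)_x=y\big[-(2+g)\gamma+r(1+P+Pg)\big]=-y\big[h_0+\tfrac12\La g\big]=-hy=y_s .
\]
By \eqref{asymp}, $y$ and $yR\gamma$ tend to $0$ as $x\uparrow e^{-r_1s}d$, while $y_x$ and $y_s$ stay bounded. We may therefore differentiate under the integral sign, and we obtain
\begin{equation}\label{Vs}
V_s=-yR\gamma(P).
\end{equation}
By Lemma \ref{lem:ham}, this is the equation in \eqref{HJB}.

\emph{Part (iii).} From \eqref{chain} and \eqref{Vs},
\begin{equation}\label{second}
V_{xx}=\frac yR,\qquad V_{xs}=hy,\qquad V_{ss}=yR\big(h\gamma+\tfrac12\La k\,h_p\big),\qquad V_{xxx}=\frac{y}{R^2}\,g .
\end{equation}
For $s>0$, the functions $P,R,y$ have locally Lipschitz first derivatives by \eqref{chain}. The same holds for $h$ and $h_p$ by \eqref{C11}, for $\gamma$ by \eqref{Fprime}, and for $\La k$ by \eqref{kF}. Hence it holds for $V_{xx}$, $V_{xs}$ and $V_{ss}$. This is the first assertion of (iii).

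Every factor in \eqref{Vs} and \eqref{second}, except $h_p$, is continuous up to $s=0$, and $yR\La k>0$. By Lemma \ref{lem:corner}, $h_p$ extends continuously, with value $h_0'(p)$, to each point $(p,0)$ with $p\notin\{a_1,a_2\}$. If $a_i>-1$, it has no continuous extension to $(a_i,0)$, because $h_0'$ jumps there by $\pm\bsi^2(1+a_i)\neq0$. This proves (iii).

\emph{Part (iv).} Let $J$ be as in Lemma \ref{lem:space}, and fix $p_0\in J$. By \eqref{Hpp}, $H_{pp}$ is analytic on $J\times(0,\infty)$. By Lemma \ref{lem:time}, $H(p_0,\cdot)$ and $H_p(p_0,\cdot)$ are analytic on $(0,\infty)$. Hence $H,\hat R,\hat x,\hat y$ are analytic on $J\times(0,\infty)$. Since $\hat x_p>0$, the functions $P,R,y$, and therefore $V_x$ and $V_s$, are analytic on $\{P\in J,\ s>0\}$. Integrating first along the analytic curve $x=\hat x(p_0,s)$ and then in $x$ shows that $V$ is analytic there too.

It remains to compute the jump. Let $[\,\cdot\,]$ denote the right limit minus the left limit. At $p=a_i$,
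\[
[h_0']=(-1)^i\bsi^2(1+p),\qquad [\La']=(-1)^i\,2\bsi^2p .
\]
Since $h_p$ is continuous,
\[
[g_p]=-\frac{2[h_0']+g[\La']}{\La}=(-1)^{i+1}\frac{2\bsi^2k}{\La}.
\]
As $y/R^2$ is $C^1$, \eqref{second} gives $[V_{xxxx}]=yR^{-2}[g_p]P_x$. Substituting $k=RP_x$ and $y/R=V_{xx}$ yields \eqref{jump}. \qed

\subsection{Proofs of Theorem \ref{thm:fb} and Proposition \ref{prop:mono}}\label{sec:pffb}

If $a_i>-1$, the corresponding boundary is $\hat x(a_i,T-t)$. By \eqref{hat} it has the form stated in Theorem \ref{thm:fb}, with
\[
\beta_i(t)=h_p(a_i,T-t).
\]
This function is analytic on $[0,T)$ by Lemma \ref{lem:time}, and it satisfies the strict bounds by Lemma \ref{lem:slope}. By Lemma \ref{lem:corner} and \eqref{slopes}, it tends to $(r_i+M)/2\in(r_1,M)$ as $t\uparrow T$. If $\bmu>r_2$ and $r_1\ge0$, then $a_i>0$ and $\beta_i>0$, so both boundaries increase strictly. Theorem \ref{thm:fb} is proved.

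Now let $\bmu>r_2$. By Lemma \ref{lem:ham}, $\one^\top\pi^*=RA(P)$, so $\one^\top\pi^*/x=A(P)/P$. This equals $a_2/P$ in $\fB$, $1$ in $\fN$, and $a_1/P$ in $\fS$. The first claim of Proposition \ref{prop:mono} follows, since $P$ increases strictly from $0$ to $\infty$ on $(0,D(t))$. In $\fB\cup\fS$, \eqref{chain} gives $\partial_t(\one^\top\pi^*)=A(P)Rk\,h_p$. This is positive when $r_1\ge0$, by Lemma \ref{lem:slope}. \qed

\subsection{Proof of Theorem \ref{thm:ver}}\label{sec:pfver}

We return to the time variable $t$. Fix $(x,t)\in Q^T$ and $\pi\in\Pi_t$. Since $f$ is Lipschitz, $\E\sup_uX_u^2<\infty$. For large $j$, let $\tau_j$ be the minimum of $T-1/j$ and the first time at which $D(u)-X_u\notin(1/j,j)$. It\^o's formula and \eqref{HJB} give
\begin{equation}\label{ito}
V(x,t)\le\E\,V(X_{\tau_j},\tau_j).
\end{equation}
The times $\tau_j$ increase to $\tau$, the minimum of $T$ and the first time at which $X_u=D(u)$. Since $0\le V\le C(1+x^2)$, dominated convergence gives $V(x,t)\le\E V(X_\tau,\tau)$. The random variable $V(X_\tau,\tau)$ equals $0$ if $\tau<T$, and $(X_T-d)^2$ otherwise. Hence $V(x,t)\le\E(X_T-d)^2$.

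Now use the feedback \eqref{feedback}. By \eqref{chain}, it is Lipschitz in $x$ on compact subsets of $\{x<D(u),\ 0\le u\le T\}$. So \eqref{wealth} has a unique local solution $X^*$. By Lemma \ref{lem:ham}, the process $\Delta_u=D(u)-X^*_u$ satisfies
\[
\mathrm d\Delta=\big[r_1\Delta-(r(P)-r_1)PR-\La(P)R\big]\dd u-R\,\big(\sigma^{-1}(\mu-r(P)\one)\big)^\top\mathrm dW .
\]
Here $R\le C\Delta$ by \eqref{asymp}. The function $(r(p)-r_1)p$ is bounded on $(-1,\infty)$, because it vanishes for $p\ge a_1$. Thus $\Delta/\Delta_t$ is a stochastic exponential with bounded coefficients. It neither reaches zero nor explodes on $[t,T]$, and $\E\sup_u\Delta_u^2<\infty$. The resulting portfolio is therefore admissible, and $\tau=T$. By Lemma \ref{lem:ham}, equality holds in \eqref{ito}, so $V(x,t)=\E(X^*_T-d)^2$. Finally, the cash position is $R(P-A(P))$, which has the stated signs. \qed

\subsection{Proof of Theorem \ref{thm:long}}\label{sec:pflong}

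The function $h$ does not depend on $T$, and we have $B(0)=\hat x(a_2,T)$ and $L(0)=\hat x(a_1,T)$.

\emph{Part (i).} By Proposition \ref{prop:limit}, $H(p,T)/T\to h_\infty(p)$. For $p>0$, \eqref{Hpp} gives
\[
H_{pp}=\frac1p\Big(\frac1{1+p}-\frac1k\Big)\le\frac1p .
\]
Hence, for $0<\delta<p/2$,
\[
\frac{H(p+\delta,T)-H(p,T)}\delta-\frac\delta p\le H_p(p,T)\le\frac{H(p,T)-H(p-\delta,T)}\delta+\frac\delta p .
\]
Divide by $T$, let $T\to\infty$, and then let $\delta\to0$. By \eqref{hat},
\[
-\frac1T\ln\hat x(p,T)\to h_\infty'(p)=\min\{c,F'(p)\}.
\]
The two rates follow, since $a_2<p_+$ and $F'(a_1)=c_1$.

By \eqref{dp} and \eqref{kF},
\[
\ln\frac{L(0)}{B(0)}=\int_{a_2}^{a_1}\frac{\mathrm dp}{pk}=\int_{a_2}^{a_1}\frac{\La(p)\dd p}{2p^2\,(h(p,T)-F(p))}.
\]
If $c<c_1$, then $a_1<p_+$, so $h_\infty=\ell_*>F$ on $[a_2,a_1]$. Uniform convergence gives the stated limit. If $c\ge c_1$, then $h_\infty-F$ is Lipschitz on $[a_2,a_1]$ and vanishes at $a_1$. By Fatou's lemma the integral tends to infinity.

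\emph{Part (ii).} Let $n=1$ and $a\in[a_2,a_1]$. Then
\[
F(a)=(a-1)\big(\mu-\tfrac12\sigma^2a\big),\qquad F'(a)=\mu+\tfrac12\sigma^2-\sigma^2a .
\]
Let $\ell_a$ be the tangent to $F$ at $a$. By concavity, $\ell_a\ge F$ on $(0,\infty)$. For $0<v\le1$ we have $F(-v)=(1+v)\big(\sigma^2a_2^2/(2v)-r_2\big)$, and expanding gives
\[
F(-v)-\ell_a(-v)=\frac{\sigma^2}2\Big[(a_2+v)^2\Big(1+\frac1v\Big)-(a+v)^2\Big].
\]
Put $\theta=\sqrt{1+1/v}\in[\sqrt2,\infty)$. The bracket has the sign of
\[
(a_2+v)\theta-v-a=a_2\theta+\frac1{1+\theta}-a .
\]
The function $a_2\theta+1/(1+\theta)$ attains its minimum over $[\sqrt2,\infty)$ at $\theta=\max\{\sqrt2,\,a_2^{-1/2}-1\}$. The minimum value is $a^*$, and $a^*>a_2$.

If $a_1<a^*$, then $\ell_{a_1}<F$ on $[-1,0)$, so every quotient in \eqref{c} is less than $c_1$. Since $c$ is either attained or equal to $r_1$, we get $c<c_1$. If $a_1\ge a^*$, then $\ell_{a^*}$ separates the two branches of $F$ and touches both. Hence $c=F'(a^*)$ and $c-c_1=\sigma^2(a_1-a^*)$. Part (ii) now follows from (i).

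\emph{Part (iii).} As $p\to\infty$,
\[
F(p)-\ell_0(p)\to\tfrac12\La(a_1)+2(r_2-r_1)-\La(a_2)>0 .
\]
Taking $q=-1$ and $p$ large in \eqref{c}, we get $c>r_1$, so $p_+<\infty$. Fix $p>\max\{p_+,a_1\}$. By Proposition \ref{prop:limit} and \eqref{kF}, $k(p,h(p,T))\to0$. At the point $x=\hat x(p,T)\in(L(0),D(0))$, \eqref{chain} gives
\[
\partial_x(\one^\top\pi^*)(x,0)=-a_1(1+g)=a_1\frac{1-k}p\to\frac{a_1}p>0 .
\]
This derivative is continuous in $x$ on $(L(0),D(0))$, which proves (iii). \qed

\section{Concluding Remarks}\label{sec:end}

Using relative risk aversion as the space variable turns the two free boundaries into fixed lines, and the slope $h_p$ on each line is the growth rate of the corresponding boundary. The analyticity of the boundaries, their terminal slopes and their long-horizon rates all follow from this description.

Some cases remain open. If $\mu=r\one$ for some $r\in[r_1,r_2]$, then $\La(0)=0$ and our estimates fail at zero wealth. If the coefficients depend on time, \eqref{h} acquires further terms. In the critical case $c=c_1$ we have shown that $L(0)/B(0)$ diverges subexponentially, but we have not found its order of growth.

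\appendix
\section*{Appendix: Proof of Theorem \ref{thm:h}}

We use three standard facts about linear, uniformly parabolic equations in nondivergence form with bounded coefficients.
\begin{enumerate}
\item[(a)] If the coefficients are H\"older continuous, the Cauchy problem with bounded continuous data has a unique bounded classical solution \cite[Chapters 1--2]{Fr64}.
\item[(b)] In that case, the interior $C^{2+\alpha,1+\alpha/2}$ norm of a solution is controlled by its supremum (Schauder estimate; \cite[Chapter IV]{Li96}).
\item[(c)] An interior H\"older norm of a solution is controlled by the suprema of the solution and of the right-hand side. The exponent and the constant depend only on the ellipticity and on the bounds of the coefficients (Krylov--Safonov estimate; \cite[Chapter VII]{Li96}).
\end{enumerate}

\emph{Step 1: the truncation.} Let $\zeta_0=\frac14\min\La>0$, and choose $\delta\in(0,1)$ with $\delta N\le\zeta_0$. Away from $0$, the function $F$ is $C^1$ and piecewise $C^2$, and $F''=-\La(a_1)/p^3$ for large $p$. Hence
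\[
C_0:=\sup_{p>-1,\ |p|\ge\delta}|p|(1+p)\,|F''(p\pm)|<\infty .
\]
Put $\zeta(s)=\zeta_0e^{-C_0s}$. Let $U:\R\times[0,\infty)\to[0,N]$ be H\"older continuous on every strip $\R\times[0,j]$, $j\in\mathbb N$. Consider the linear problem
\begin{equation}\label{lin}\tag{A.1}
u_s=\frac2\La\max\{z(\eta,U),\zeta(s)\}^2\,\cL u,\qquad u(\cdot,0)=u_0 .
\end{equation}
On each strip, the leading coefficient lies between two positive constants that do not depend on $U$. By (a), there is a unique solution $u=:\mathcal SU$ that is bounded on every strip. The zeroth-order coefficient of $\cL$ is nonpositive, so $0\le u\le N$.

\emph{Step 2: a fixed point.} Mollify $u_0$ at scale $\rho\le1$. This gives $u_0^\rho$ with $|u_0^\rho-u_0|\le C\rho$ and $|\cL u_0^\rho|\le C/\rho$. Comparing $u$ with $u_0^\rho\pm C'(\rho+s/\rho)$ and choosing $\rho=\sqrt s$, we get
\[
|u(\eta,s)-u_0(\eta)|\le C\sqrt s,\qquad 0\le s\le1 .
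\]
So, for small $s_0$, we have $|u-u_0(\eta_0)|\le C\sqrt{s_0}$ on the parabolic cylinder of radius $\sqrt{s_0}/2$ at $(\eta_0,s_0)$. Apply (c), after rescaling, to $u-u_0(\eta_0)$ on these cylinders, and to $u$ on cylinders of fixed size at later times. Pairs of points that do not lie in a common cylinder of half the radius are handled by the last display and the Lipschitz continuity of $u_0$, or by $0\le u\le N$. We obtain $\alpha_j\in(0,1)$ and $K_j$, independent of $U$, such that
\begin{equation}\label{hold}\tag{A.2}
\|u\|_{C^{\alpha_j,\alpha_j/2}(\R\times[0,j])}\le K_j,\qquad j\in\mathbb N .
\end{equation}

Let $\mathcal K$ be the set of functions with values in $[0,N]$ that satisfy \eqref{hold}. It is convex, it is compact for locally uniform convergence, and $\mathcal S$ maps it into itself. By (b) and the uniqueness in (a), $\mathcal S$ is continuous on $\mathcal K$. The Schauder--Tychonoff theorem gives a fixed point $u=\mathcal Su$. Applying (b) uniformly in $\eta$ shows that $u$ has the regularity stated in the theorem.

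\emph{Step 3: the truncation is inactive.} Let $h=\ell_0+\omega u$ and $z=z(\eta,u)$. We show that $z\ge\zeta$. If $|p|\le\delta$, then $|2\omega-1|=|p|/(2+p)\le\delta$, so $z\ge2\zeta_0-\delta N\ge\zeta_0$. On $\{p>-1,\ |p|\ge\delta\}$ consider
\[
Z=\frac{1+p}{|p|}\,(z-\zeta)=\sgn(p)\,(h-F)-\zeta\,\frac{1+p}{|p|},
\]
where the second equality comes from \eqref{kF}. This function is bounded, and it is $C^1$ and piecewise $C^2$ in $p$. It is nonnegative at $s=0$ and at $|p|=\delta$.

Where $Z<0$, equation \eqref{lin} becomes $h_s=\tilde b\,h_{pp}$ with $\tilde b=2(1+p)^2\zeta^2/\La$. At such points,
\begin{align*}
Z_s-\tilde bZ_{pp}&=C_0\zeta\,\frac{1+p}{|p|}+\tilde b\Big(\sgn(p)F''+\frac{2\zeta}{|p|^3}\Big)\\
&\ge\zeta\,\frac{1+p}{|p|}\Big(C_0-\frac{2\zeta}\La\,|p|(1+p)|F''|\Big)\ge0,
\end{align*}
because $2\zeta/\La\le1/2$. The maximum principle gives $Z\ge0$.

Thus $z\ge\zeta$ everywhere, and $u$ solves \eqref{u}. Finally, $\zeta\le z\le\frac12\max\La+N$ and $k=2(1+p)z/\La$, which proves \eqref{kb}. \qed

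\end{document}
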